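\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\P{\operatorname{\mathbf{P}}}
\def\E{\operatorname{\mathbf{E}}}
\def\Var{\operatorname{Var}}
\def\R{\mathbb{R}}
\def\bP{\overline{\Phi}}
\def\ba{\mathbf{a}}
\def\be{\mathbf{e}}
\def\bt{\mathbf{t}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\bX{\mathbf{X}}
\def\bZ{\mathbf{Z}}
\def\one{\mathbf{1}}
\allowdisplaybreaks[4]

\begin{document}
\title{\textbf{Maxima and minima of independent Gaussian triangular arrays with arbitrary covariance matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~We consider triangular arrays of independent centred Gaussian vectors of fixed dimension $d$ with arbitrary variances and correlations. Under the classical norming, the componentwise maxima and minima converge jointly if and only if the maximum of every linear combination with coefficients of $\ell^1$-norm one converges, where limits may take the value $-\infty$. We find all limit laws and characterize the asymptotic independence of maxima and minima. The results extend to any row lengths and any common linear norming whose ratio of location to scale tends to infinity, provided the limiting distribution functions are positive. For unit variances and the classical norming, the limits are max-mixtures of H\"usler-Reiss laws. We show that for $d\ge3$ the limit need not determine the mixing measure, which answers a question of Engelke, Kabluchko and Schlather. Within affine models, uniqueness is equivalent to a rank condition.

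{\bf Keywords.}~~Gaussian triangular arrays; maximum and minimum; Cram\'er-Wold criterion; H\"usler-Reiss mixture; identifiability.
\end{quote}

\section{Introduction}
\label{sec1}

Let $\{\bX_{ni}=(X_{ni1},\dots,X_{nid}),\,1\le i\le k_n,\,n\ge1\}$ be a triangular array of centred Gaussian vectors which are independent within each row. The covariance matrix $\Sigma_{ni}$ of $\bX_{ni}$ has a positive diagonal and may be singular. Write $\rho_{ni}(j,k)$ for the correlations, or $\rho_{ni}$ if $d=2$. The maxima $\mathbf{M}_n$ and the minima $\mathbf{m}_n$ have components
\[
M_{nj}=\max_{1\le i\le k_n}X_{nij},\qquad m_{nj}=\min_{1\le i\le k_n}X_{nij},\qquad 1\le j\le d .
\]
We study $b_n(\mathbf{M}_n-b_n)$ and $b_n(\mathbf{m}_n+b_n)$. By the \emph{classical norming} we mean
\begin{equation}\label{classical}
k_n=n,\qquad \bP(b_n)=1/n,
\end{equation}
where $\bP=1-\Phi$ is the standard Gaussian tail. For $d=2$, unit variances and $\rho_{ni}=\rho_n$ with $(1-\rho_n)\log n\to\lambda^2\in[0,\infty]$, H\"usler and Reiss (1989) proved that the maxima so normed converge to
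\[
H_\lambda(x,y)=\exp\Big(-\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)e^{-y}-\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)e^{-x}\Big).
\]
Here $H_0(x,y)=\Lambda(\min(x,y))$, $H_\infty(x,y)=\Lambda(x)\Lambda(y)$ and $\Lambda(x)=\exp(-e^{-x})$. The converse is due to Kabluchko et al. (2009). Maxima and minima were treated together by Hashorva and Weng (2013) and Liao and Peng (2015), and for univariate stationary sequences by Davis (1979).

For vectors which are not identically distributed, Liao and Peng (2016) found the limit of the maxima in the bivariate model with unit variances and
\begin{equation}\label{model}
\rho_{ni}=1-\frac{m(i/n)}{\log n}.
\end{equation}
Theorem 1 of Lu and Peng (2016) gives the joint limit of maxima and minima under \eqref{model}, as a product, in three cases: (i) $\max_i m(i/n)\to0$; (ii) $\min_i m(i/n)\to\infty$; (iii) $m$ is continuous and positive. That paper also contains second-order expansions. For later expansions in related models, see Wang et al. (2017) and Weng and Liao (2017).

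The most general first-order results known to us are those of Engelke et al. (2015), which concern the maxima alone. For unit variances they are expressed, up to a change of parameters, through the empirical measures
\begin{equation}\label{nun}
\nu_n=\frac1n\sum_{i=1}^n\delta_{(\one\one^\top-\Sigma_{ni})\log n}.
\end{equation}
If $d=2$, weak convergence of $\nu_n$, with infinite entries allowed, is necessary and sufficient for convergence of the maxima (their Theorem 2.5). Their Theorem 2.1 gives a sufficient condition for $d=2$ and variances close to one. If $d\ge3$, it suffices that $\nu_n$ converge to a law on the finite, strictly conditionally negative definite matrices (their Theorem 3.1). They conjecture that strictness is superfluous (Remark 3.3). They also ask whether the limit determines the mixing measure, a question on which the necessity of their condition depends (Remark 3.4).

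In this paper we give a necessary and sufficient condition for the joint convergence of maxima and minima in every fixed dimension, with no restriction on variances or correlations. It is of Cram\'er-Wold type: the maxima of the linear combinations $\ba^\top\bX_{ni}$, $\sum_j|a_j|=1$, must converge. For criteria of this type in multivariate regular variation, see Basrak et al. (2002) and Boman and Lindskog (2009). For unit variances and the classical norming our condition says that
\begin{equation}\label{psi}
\psi_n(\ba)=\frac1{n^2}\sum_{i=1}^n n^{\ba^\top\Sigma_{ni}\ba}
\end{equation}
converges for all such $\ba$. We also find all limit laws and decide when maxima and minima are independent in the limit. The conjecture of Engelke et al. (2015) turns out to be true, while their question has a negative answer for every $d\ge3$. So the bivariate criterion in terms of $\nu_n$ does not extend to higher dimensions, and \eqref{psi} takes its place. Rates of convergence are not considered here.

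Section \ref{sec2} states the results, and Section \ref{sec3} contains their proofs.

\section{Main results}
\label{sec2}

Unless \eqref{classical} is imposed, the row lengths $k_n$ and the sequence $b_n\to\infty$ are arbitrary. Put $u_n(x)=b_n+x/b_n$. This covers every norming $\beta_n+\alpha_nx$ with $\alpha_n>0$ and $\beta_n/\alpha_n\to\infty$, since the $n$th row may be multiplied by $(\alpha_n\beta_n)^{-1/2}$.

Let $I=\{\pm1,\dots,\pm d\}$ and $X_{ni,-j}=-X_{nij}$. We collect the extremes in the vector $\bZ_n=(Z_{nj})_{j\in I}$, where
\[
Z_{nj}=b_n(M_{nj}-b_n),\qquad Z_{n,-j}=-b_n(m_{nj}+b_n),\qquad 1\le j\le d.
\]
For $\ba$ in $\mathbb{S}=\{\ba\in\R^d:\sum_j|a_j|=1\}$ let
\[
Z_n(\ba)=b_n\Big(\max_{i}\ba^\top\bX_{ni}-b_n\Big),\qquad
T_n(\ba,x)=\sum_{i=1}^{k_n}\bP\bigg(\frac{u_n(x)}{\sqrt{\ba^\top\Sigma_{ni}\ba}}\bigg),
\]
where terms with zero variance are omitted. Convergence in distribution is understood in $[-\infty,\infty)^k$. We call a law on this space \emph{regular} if its distribution function is positive on $\R^k$. The coordinate vectors of $\R^d$ are $\be_1,\dots,\be_d$.

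\begin{theorem}
\label{th1}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $\bZ_n$ converges in distribution to a regular law.
\item[(ii)] For every $\ba\in\mathbb{S}$, $Z_n(\ba)$ converges in distribution to a regular law.
\item[(iii)] For all $\ba\in\mathbb{S}$ and $x\in\R$, $T_n(\ba,x)$ has a finite limit $L(\ba,x)$, and $L(\be_j,x)\to0$ as $x\to\infty$ for $1\le j\le d$.
\end{itemize}
Under the classical norming, the word ``regular'' can be deleted from (i) and (ii).
\end{theorem}

To describe the limits, call a finite symmetric matrix $(\gamma_{jk})$ with zero diagonal a \emph{variogram} if it is conditionally negative definite. Equivalently, $4\gamma_{jk}=\Var(W_j-W_k)$ for some centred Gaussian vector $(W_j)$. Following Kabluchko (2011), we allow infinite entries. Let $\mathcal{K}_0$ consist of the matrices $\Gamma\in[0,\infty]^{I\times I}$ for which $\gamma_{jk}<\infty$ is an equivalence relation and the restriction of $\Gamma$ to each class $C$ is a variogram. Let $(W_j^C)_{j\in C}$ be a corresponding Gaussian vector, chosen to vanish at the least element of $C$. Put
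\begin{align*}
\mathcal{K}&=\{\Gamma\in\mathcal{K}_0:\ \gamma_{-j,-k}=\gamma_{jk},\ \gamma_{j,-j}=\infty\ \text{ for all } j,k\},\\
\mathcal{W}&=\{\bw\in[0,1]^I:\ w_{-j}=w_j\ \text{ for all } j,\ \max\nolimits_jw_j=1\},
\end{align*}
and $\Omega=(0,\infty)\times\mathcal{W}\times\mathcal{K}$, with generic point $\omega=(c,\bw,\Gamma)$. Let $\mathcal{M}$ be the set of measures $\eta$ on $\Omega$ with $\int e^{-cx}d\eta<\infty$ for all $x\in\R$. For $\eta\in\mathcal{M}$ define
\begin{align}
F_\eta(\bx)&=\exp\bigg(-\int\sum_{C}\E\max_{j\in C}w_j\exp\Big(-cx_j+W^C_j-\tfrac12\Var W^C_j\Big)\,d\eta\bigg),\quad \bx\in\R^I,\label{F}\\
L_\eta(\ba,x)&=\int e^{-cx-\bt^\top\Gamma\bt}\prod_{j\in I}w_j^{t_j}\,d\eta .\label{L}
\end{align}
The sum runs over the classes of $\Gamma$. The vector $\bt=\bt(\ba)$ is given by $t_j=\max(a_j,0)$ and $t_{-j}=\max(-a_j,0)$ for $1\le j\le d$. We use the conventions $0\cdot\infty=0$ and $0^0=1$.

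\begin{theorem}
\label{th2}
\begin{itemize}
\item[(i)] If the conditions of Theorem \ref{th1} hold, then $L=L_\eta$ for some $\eta\in\mathcal{M}$, and for every such $\eta$ the limit of $\bZ_n$ is $F_\eta$.
\item[(ii)] In that case, maxima and minima are independent in the limit if and only if
\begin{equation}\label{indep}
\sum_{i=1}^{k_n}\P(X_{nij}-X_{nik}>2b_n)\to0\qquad\text{for all }1\le j<k\le d .
\end{equation}
\item[(iii)] Given $b_n\to\infty$, every $F_\eta$ with $\eta\in\mathcal{M}$ is the limit for some array with suitable row lengths. Under the classical norming, the possible limits are exactly the laws $F_\eta$ with $\eta(c>1)=0$.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1).] The limits need not be max-stable. Under \eqref{classical} with $d=1$, give variance $2$ to $\lfloor1/\bP(b_n/\sqrt2)\rfloor$ variables and variance $1$ to the others. The maximum then has the limit $\exp(-e^{-x}-e^{-x/2})$.
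\item[(2).] Regularity is needed for general normings. Take $d=2$, $k_n=n$, unit variances, $\alpha_n=1$ and $\beta_n=\sqrt{2\log n}$, and let the correlation be $0$ in even rows and $1$ in odd rows. All four normed extremes tend to $0$. For $\ba=(1/2,1/2)$, the normed maximum tends to $-\infty$ along even $n$ and to $0$ along odd $n$.
\end{itemize}
\end{remark}

In the rest of this section we assume \emph{unit variances and the classical norming}. A probability measure $\nu$ on $\mathcal{K}$ is viewed as an element of $\mathcal{M}$ by putting $c=1$ and $\bw=\one$. The set $\mathcal{D}$ of $d\times d$ variograms is viewed as the part of $\mathcal{K}$ with classes $\{1,\dots,d\}$ and $\{-1,\dots,-d\}$. For $\nu$ on $\mathcal{D}$, let $H_\nu$ be the margin of $F_\nu$ in the coordinates $1,\dots,d$. This is the max-mixture of H\"usler-Reiss laws introduced by Engelke et al. (2015).

\begin{corollary}
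\label{cor1}
For unit variances and the classical norming, the following hold.
\begin{itemize}
\item[(i)] $\bZ_n$ converges in distribution if and only if $\psi_n(\ba)$ converges for every $\ba\in\mathbb{S}$. The possible limits are exactly the laws $F_\nu$ with $\nu$ a probability measure on $\mathcal{K}$. The limit is $F_\nu$ if and only if $\psi_n(\ba)\to\int e^{-\bt^\top\Gamma\bt}d\nu$ for all $\ba\in\mathbb{S}$.
\item[(ii)] If $\bZ_n$ converges, then maxima and minima are independent in the limit if and only if $n^{-1}\sum_i n^{-(1+\rho_{ni}(j,k))/2}\to0$ for all $1\le j<k\le d$.
\item[(iii)] If $\nu_n$ converges weakly to a probability measure $\nu$ on $\mathcal{D}$, then
\[
\P(\bZ_n\le\bx)\to H_\nu(x_1,\dots,x_d)H_\nu(x_{-1},\dots,x_{-d}).
\]
\end{itemize}
\end{corollary}

Part (iii) requires no strict definiteness, so it proves the conjecture in Remark 3.3 of Engelke et al. (2015). For $d=2$ the result can be made explicit. For a probability measure $\nu$ on $[0,\infty]$ write $H_\nu(x,y)=\exp\int\log H_{\sqrt\gamma}(x,y)\,\nu(d\gamma)$.

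\begin{corollary}
\label{cor2}
Let $d=2$, with unit variances and the classical norming. Then $\bZ_n$ converges in distribution if and only if both sequences $\nu_n^{\pm}=n^{-1}\sum_i\delta_{(1\mp\rho_{ni})\log n}$ converge weakly on $[0,\infty]$. If their limits are $\nu^\pm$, then
\begin{equation}\label{biv}
\P(\bZ_n\le\bx)\to
\frac{H_{\nu^+}(x_1,x_2)\,H_{\nu^+}(x_{-1},x_{-2})\,H_{\nu^-}(x_1,x_{-2})\,H_{\nu^-}(x_{-1},x_2)}
{\Lambda(x_1)\Lambda(x_2)\Lambda(x_{-1})\Lambda(x_{-2})},
\end{equation}
and maxima and minima are independent in the limit if and only if $\nu^-=\delta_\infty$.
\end{corollary}

\begin{remark}
In cases (i) and (iii) of Theorem 1 of Lu and Peng (2016) we have $\nu^-=\delta_\infty$, and $\nu^+$ is $\delta_0$ or the law of $m(U)$, with $U$ uniform on $[0,1]$. Their formulas follow from \eqref{biv} by inclusion-exclusion. In their case (ii), where $m$ depends on $n$, we have $\nu^+=\delta_\infty$, and the product formula holds exactly when also $\nu_n^-\to\delta_\infty$. This extra condition cannot be omitted: $m\equiv2\log n$ gives $M_{n1}=-m_{n2}$.
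\end{remark}

We now ask when convergence of the empirical measures is necessary. Let $d\ge2$, and let $\Gamma_0,\dots,\Gamma_q$ be symmetric $d\times d$ matrices with zero diagonal, the last $q\ge1$ of them linearly independent. Let $\Theta\subset\R^q$ be compact with nonempty interior, and suppose that
\[
\Gamma(\theta)=\Gamma_0+\theta_1\Gamma_1+\dots+\theta_q\Gamma_q
\]
is strictly conditionally negative definite for $\theta\in\Theta$. For large $n$, the matrices
\begin{equation}\label{affine}
\Sigma_{ni}=\one\one^\top-\Gamma(\theta_{ni})/\log n,\qquad\theta_{ni}\in\Theta,
\end{equation}
are then correlation matrices. We identify measures on $\Theta$ with their images on $\mathcal{D}$.

\begin{theorem}
\label{th3}
For the model \eqref{affine} with the classical norming, the following are equivalent.
\begin{itemize}
\item[(i)] Distinct probability measures $\nu$ on $\Theta$ have distinct laws $H_\nu$.
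\item[(ii)] For every choice of the $\theta_{ni}$, convergence in distribution of $b_n(\mathbf{M}_n-b_n)$ implies weak convergence of $\nu_n$.
\item[(iii)] The vectors $\one,\Gamma_1\bt,\dots,\Gamma_q\bt$ are linearly independent for some $\bt\in\R^d$.
\end{itemize}
If (iii) fails, then every open ball in $\Theta$ carries two mutually singular probability measures $\nu',\nu''$ with continuous densities and $H_{\nu'}=H_{\nu''}$.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1).] Condition (iii) fails if $q\ge d$. The unrestricted model has $q=d(d-1)/2$, which is at least $d$ when $d\ge3$. So the question in Remark 3.4 of Engelke et al. (2015) has a negative answer for every $d\ge3$, and the condition of their Theorem 3.1 is not necessary.
\item[(2).] For stationary vectors, $q=d-1$ and $\Gamma_l$ is the indicator of $|j-k|=l$. Since $\Gamma_l\be_1=\be_{l+1}$, condition (iii) holds. Thus $d-1$ is exactly the largest number of parameters for which (i) is possible.
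\end{itemize}
\end{remark}

Some limit laws force convergence of $\nu_n$ even when no model is imposed on the correlations. This is so for the multivariate version of \eqref{model} with monotone $m$, and in particular for the H\"usler-Reiss laws themselves.

\begin{theorem}
\label{th4}
Let $d\ge2$, let $m:[0,1]\to\mathcal{D}$ have nondecreasing entries, and let $\nu$ be the law of $m(U)$. For any array with unit variances and the classical norming, $b_n(\mathbf{M}_n-b_n)$ converges in distribution to $H_\nu$ if and only if $\nu_n\to\nu$ weakly.
\end{theorem}

\section{Proofs}
\label{sec3}

Let $\varphi=\Phi'$. We have $s\le\varphi(s)/\bP(s)\le s+1$ for $s\ge0$. Integrating these bounds shows that $\bP(s+y/s)/\bP(s)\to e^{-y}$ as $s\to\infty$, locally uniformly in $y$. It also gives, for fixed $x$ and $K$,
\begin{align}
\bP(\sqrt c\,u_n(x))&=e^{-cx+o(1)}\,\bP(\sqrt c\,b_n)&&\text{uniformly in }0<c\le K,\label{E1}\\
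\bP(\sqrt c\,u_n(x))&\le e^{-c/2}\,\bP(\sqrt c\,u_n(x-1))&&\text{for all }c>0,\ n\ge n_0(x).\label{E2}
\end{align}

Consider a vector of the $n$th row with standard deviations $\sigma_j$ and correlations $\rho_{jk}$, $j,k\in I$. Put $\sigma=\max_j\sigma_j$, $s=b_n/\sigma$ and $p=\bP(s)$. Its \emph{parameter} $(c,\bw,\Gamma)$ is defined by
\[
c=\sigma^{-2},\qquad w_j=\exp\big(-s^2(1-\sigma_j/\sigma)\big),\qquad \gamma_{jk}=s^2(1-\rho_{jk})/2 .
\]
The parameter lies in $\Omega_0=(0,\infty)\times\mathcal{W}\times\mathcal{K}_0$ and, together with $n$, determines the law of the vector. The set $\mathcal{K}_0$ is compact, because the triangle inequality for $\sqrt{\gamma_{jk}}$ and conditional negative definiteness pass to limits. For $\bX_{ni}$ we denote the parameter by $\omega_{ni}$ and write $\sigma_{ni},p_{ni},c_{ni}$ for $\sigma,p,c$. We shall use a weighted form of the empirical measure of Engelke et al. (2015),
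\[
\eta_n=\sum_{i=1}^{k_n}p_{ni}\,\delta_{\omega_{ni}} .
\]

For $\Gamma\in\mathcal{K}$ with $N$ classes, choose a class $C$ uniformly at random. Let $Y_j=N\exp(W_j^C-\frac12\Var W_j^C)$ for $j\in C$ and $Y_j=0$ otherwise. For every probability vector $\bt$ on $I$, the Gaussian moment generating function gives
\begin{equation}\label{moment}
\E\prod_{j}Y_j^{t_j}=e^{-\bt^\top\Gamma\bt};
\end{equation}
both sides vanish if the support of $\bt$ meets two classes. For $\emptyset\ne A\subset I$ put
\[
R_{\eta,A}(\bx)=\int\E\min_{j\in A}w_je^{-cx_j}Y_j\,d\eta .
\]
By \eqref{F} and inclusion-exclusion,
\begin{equation}\label{IE}
-\log F_\eta(\bx)=\int\E\max_{j\in I}w_je^{-cx_j}Y_j\,d\eta=\sum_{A\neq\emptyset}(-1)^{|A|-1}R_{\eta,A}(\bx).
\end{equation}
By dominated convergence, $F_\eta$ is continuous and tends to $1$ as all $x_j\to\infty$.

The first lemma concerns one vector from each row. The proof of \eqref{loc1} follows the conditioning method of H\"usler and Reiss (1989).

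\begin{lemma}
\label{lem1}
Suppose that the parameters of $\bX_n=\bX_{ni_n}$ converge to $(c,\bw,\Gamma)\in\Omega_0$, possibly along a subsequence, and let $p_n=p_{ni_n}$. Then $\Gamma\in\mathcal{K}$, and for all nonempty $A\subset I$ and all $\ba\in\mathbb{S}$,
\begin{align}
p_n^{-1}\P\big(X_{nj}>u_n(x_j),\ j\in A\big)&\to\E\min_{j\in A}w_je^{-cx_j}Y_j,\label{loc1}\\
p_n^{-1}\P\big(\ba^\top\bX_n>u_n(x)\big)&\to e^{-cx-\bt^\top\Gamma\bt}\prod_jw_j^{t_j}.\label{loc2}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Quantities attached to $\bX_n$ carry the index $n$. As $c>0$, we have $s_n\to\infty$. Hence $\gamma_{n,j,-j}=s_n^2\to\infty$ and $\Gamma\in\mathcal{K}$.

Suppose that $0\le\tau_n\le\sigma_n$ and $s_n^2(1-\tau_n/\sigma_n)\to\lambda\in[0,\infty]$. Since $u_n(x)/\sigma_n=s_n+c_nx/s_n$, for finite $\lambda$ we get
\begin{equation}\label{level}
u_n(x)/\tau_n=s_n+(\lambda+cx+o(1))/s_n ,
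\end{equation}
and therefore
\begin{equation}\label{tail}
p_n^{-1}\bP(u_n(x)/\tau_n)\to e^{-\lambda-cx}.
\end{equation}
By monotonicity in $\tau_n$, \eqref{tail} also holds for $\lambda=\infty$.

To prove \eqref{loc2}, let $\tau_n$ be the standard deviation of $\ba^\top\bX_n=\sum_{j\in I}t_jX_{nj}$. Then
\[
\frac{\tau_n^2}{\sigma_n^2}=\Big(1+\frac1{s_n^2}\sum_jt_j\log w_{nj}\Big)^2-\frac2{s_n^2}\sum_{j,k}t_jt_k\frac{\sigma_{nj}\sigma_{nk}}{\sigma_n^2}\gamma_{njk},
\]
and the expression in parentheses equals $\sum_jt_j\sigma_{nj}/\sigma_n\in(0,1]$. If $w_j=0$ for some $j$ with $t_j>0$, then $s_n^2(1-\tau_n/\sigma_n)\ge-t_j\log w_{nj}\to\infty$. Otherwise $\sigma_{nj}/\sigma_n\to1$ on the support of $\bt$, and
\[
s_n^2(1-\tau_n/\sigma_n)\to\bt^\top\Gamma\bt-\sum_jt_j\log w_j\in[0,\infty].
\]
In both cases \eqref{tail} gives \eqref{loc2}.

If $w_j=0$ for some $j\in A$, then \eqref{loc1} follows from \eqref{tail}, with limit zero. Otherwise put $V_{nk}=s_n(X_{nk}/\sigma_{nk}-s_n)$. By \eqref{level}, the event in \eqref{loc1} is $\{V_{nk}>y_{nk},\,k\in A\}$, where $y_{nk}\to y_k=cx_k-\log w_k$. Fix $j\in A$. The left side of \eqref{loc1} equals
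\begin{equation}\label{cond}
\frac{\varphi(s_n)}{s_n\bP(s_n)}\int_{y_{nj}}^\infty\P\big(V_{nk}>y_{nk},\,k\in A\mid V_{nj}=y\big)\,e^{-y-y^2/(2s_n^2)}dy .
\end{equation}
Given $V_{nj}=y$, the $V_{nk}$ are jointly Gaussian with means $\rho_{njk}y-2\gamma_{njk}$ and covariances
\[
2(\gamma_{njk}+\gamma_{njl}-\gamma_{nkl})-4\gamma_{njk}\gamma_{njl}/s_n^2 .
\]
In particular, the conditional variance of $V_{nk}$ is at most $4\gamma_{njk}$. If $\gamma_{jk}=\infty$ for some $k\in A$, then Chebyshev's inequality and dominated convergence show that \eqref{cond} tends to zero, as required.

It remains to treat a set $A$ contained in one class $C$. The conditional law then converges to that of $(y+G_k)_{k\in A}$, where $(G_k)$ is Gaussian with means $-2\gamma_{jk}$ and covariances $2(\gamma_{jk}+\gamma_{jl}-\gamma_{kl})$. Each $G_k$ has a density or is zero. So the conditional probability in \eqref{cond} converges for all but finitely many $y$, even if $(G_k)$ is degenerate. Hence \eqref{cond} tends to
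\[
\int_\R\P(y+G_k>y_k,\,k\in A)\,e^{-y}dy=\E\min_{k\in A}e^{G_k-y_k}.
\]
Finally, under the probability measure $Y_j\,d\P$ the chosen class is $C$, and $W_k^C$ is shifted by its covariance with $W_j^C$. Thus $(\log(Y_k/Y_j))_{k\in A}$ has the law of $(G_k)$ under this measure, and the last expectation equals $\E\min_{k\in A}e^{-y_k}Y_k$. \qed

\medskip
Let $S_n(x)=\sum_i\bP(u_n(x)/\sigma_{ni})$ and $S(x)=\limsup_nS_n(x)$. We shall use the condition
\begin{equation}\label{T}
S(x)<\infty\ \text{ for all }x\in\R,\qquad\lim_{x\to\infty}S(x)=0 .
\end{equation}

\begin{lemma}
\label{lem2}
Under \eqref{T}, the sequence $\eta_n$ is weakly relatively compact on $\Omega_0$. If $\eta_n\to\eta$ along a subsequence, then $\eta\in\mathcal{M}$, and along that subsequence
\[
\P(\bZ_n\le\bx)\to F_\eta(\bx),\qquad T_n(\ba,x)\to L_\eta(\ba,x),\qquad\P(Z_n(\ba)\le x)\to e^{-L_\eta(\ba,x)}
\]
for all $\bx\in\R^I$, $\ba\in\mathbb{S}$ and $x\in\R$.
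\end{lemma}

\noindent{\bf Proof.} The total mass $S_n(0)$ of $\eta_n$ is bounded. By \eqref{E1} with $x=1/\delta$ and by \eqref{E2},
\begin{align}
\limsup_n\eta_n(c\le\delta)&\le e\,S(1/\delta),\label{small}\\
\limsup_n\sum_{i:\,c_{ni}>K}\bP(u_n(x)/\sigma_{ni})&\le e^{-K/2}S(x-1).\label{large}
\end{align}
Since $\mathcal{W}\times\mathcal{K}_0$ is compact, \eqref{small} and \eqref{large} with $x=0$ give tightness, and hence relative compactness. Separating the cases $c_{ni}\le\delta$ and $c_{ni}>\delta$, we also get
\[
\max_i\bP(u_n(x)/\sigma_{ni})\le e^{\delta|x|+o(1)}\eta_n(c\le\delta)+\bP(\sqrt\delta\,u_n(x)).
\]
Letting $n\to\infty$ and then $\delta\to0$ yields
\begin{equation}\label{uan}
\max_i\bP(u_n(x)/\sigma_{ni})\to0 .
\end{equation}

Now let $\eta_n\to\eta$ along a subsequence. Let $E_{ni}$ be the event in \eqref{loc1} or in \eqref{loc2} for the vector $\bX_{ni}$, and let $f(\omega)$ be the corresponding right side. Write $\P(E_{ni})=p_{ni}f_n(\omega_{ni})$. For a suitable $x$ and all large $n$ we have $\P(E_{ni})\le\bP(u_n(x)/\sigma_{ni})$ for all $i$. So by \eqref{E1} the $f_n$ are uniformly bounded on $\{c\le K\}$. If $\eta(c=K)=0$, we claim that
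\[
\sum_{i:\,c_{ni}\le K}\P(E_{ni})=\int_{\{c\le K\}}f_n\,d\eta_n\to\int_{\{c\le K\}}f\,d\eta .
\]
This is clear if $\eta=0$. Otherwise normalize $\eta_n$ and $\eta$ to probability measures, and represent them by almost surely convergent random points using Skorokhod's theorem. Lemma \ref{lem1} applies to almost every realization. It shows that $\eta$ is carried by $\Omega$, and bounded convergence proves the claim.

Letting $K\to\infty$ and using \eqref{large}, we obtain $\sum_i\P(E_{ni})\to\int f\,d\eta\le S(x)$. The choice $A=\{j\}$ shows that $\int w_je^{-cx}d\eta<\infty$ for all $j$ and $x$. As $\max_jw_j=1$, this gives $\eta\in\mathcal{M}$. We have also shown that $T_n\to L_\eta$ and, by \eqref{IE}, that
\[
\sum_i\P\big(X_{nij}>u_n(x_j)\text{ for some }j\in I\big)\to-\log F_\eta(\bx).
\]
By \eqref{uan}, the terms of this sum and of $T_n$ tend to zero uniformly in $i$. The two remaining assertions follow from independence. \qed

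\medskip
The measure $\eta$ cannot in general be recovered from $F_\eta$. The next lemma shows that $F_\eta$ and $L_\eta$ nevertheless carry the same information about it.

\begin{lemma}
\label{lem3}
Let $\eta,\eta'\in\mathcal{M}$ and $\emptyset\ne J\subset I$. The margins of $F_\eta$ and $F_{\eta'}$ in the coordinates $J$ coincide if and only if $L_\eta(\ba,\cdot)=L_{\eta'}(\ba,\cdot)$ whenever $\bt(\ba)$ is supported in $J$.
\end{lemma}

\noindent{\bf Proof.} Send the coordinates outside a subset of $J$ to infinity in \eqref{IE} and apply M\"obius inversion. This shows that the margins coincide if and only if $R_{\eta,A}=R_{\eta',A}$ for all nonempty $A\subset J$. If $A$ contains a pair $\pm j$, both functions vanish. Fix a set $A$ without such a pair. Every probability vector with support $A$ is then of the form $\bt(\ba)$. It suffices to show that $R_{\eta,A}$ and the restriction of $L_\eta$ to these $\ba$ determine each other.

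Fix $j\in A$. Define a finite measure $\pi$ on $(0,\infty)\times\{\mathbf{g}\in\R^A:g_j=0\}$ by
\[
\int h\,d\pi=\int\E\bigg[w_jY_j\;h\Big(c,\Big(\log\frac{w_kY_k}{w_jY_j}\Big)_{k\in A}\Big);\ \min_{k\in A}w_kY_k>0\bigg]d\eta .
\]
By \eqref{moment}, for $\bt=\bt(\ba)$ with support $A$,
\begin{equation}\label{two}
R_{\eta,A}(\bx)=\int\min_{k\in A}e^{g_k-cx_k}\,d\pi,\qquad L_\eta(\ba,x)=\int e^{-cx+\bt^\top\mathbf{g}}\,d\pi .
\end{equation}
The second integral is the Laplace transform of $\pi$ in the variables $c$ and $(g_k)_{k\ne j}$. It is finite on the open set
\[
\Big\{(x,(t_k)_{k\in A\setminus\{j\}}):\ x\in\R,\ t_k>0,\ \sum\nolimits_{k\ne j}t_k<1\Big\}.
\]
A Laplace transform which is finite on a nonempty open set determines the measure by its values there. So $L_\eta$ determines $\pi$, and hence $R_{\eta,A}$.

Conversely, let $\mu$ be the image on $\R^A$ of the measure $e^{-y}dy\,\pi(dc,d\mathbf{g})$, $y\in\R$, under the map $(y,c,\mathbf{g})\mapsto((y+g_k)/c)_{k\in A}$. Integrating over $y$ and using \eqref{two}, we find
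\[
\mu\{\mathbf{z}:z_k>x_k,\ k\in A\}=R_{\eta,A}(\bx),\qquad\mu\{\mathbf{z}:\bt^\top\mathbf{z}>x\}=L_\eta(\ba,x).
\]
The upper orthants have finite measure, form a $\pi$-system generating the Borel sets, and exhaust $\R^A$. So $R_{\eta,A}$ determines $\mu$, and hence $L_\eta(\ba,\cdot)$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.} We have $Z_{nj}=Z_n(\be_j)$ for $1\le j\le d$, and
\begin{equation}\label{Sbound}
S_n(x)\le\sum_{j=1}^dT_n(\be_j,x)\le-\sum_{j=1}^d\log\P(Z_{nj}\le x).
\end{equation}
Hence each of (i), (ii) and (iii) implies \eqref{T}, and we may assume \eqref{T}. Let $\mathcal{L}\subset\mathcal{M}$ be the set of subsequential limits of $\eta_n$. The functions $F_\eta$ and $\exp(-L_\eta(\ba,\cdot))$ are continuous, positive, and tend to $1$ at $+\infty$. By Lemma \ref{lem2}, (i) therefore holds if and only if $F_\eta$ is the same for all $\eta\in\mathcal{L}$. Likewise, each of (ii) and (iii) holds if and only if $L_\eta$ is the same for all $\eta\in\mathcal{L}$. These two properties are equivalent by Lemma \ref{lem3} with $J=I$.

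Now assume \eqref{classical}, and suppose that (i) or (ii) holds without regularity. The limits have no mass at $+\infty$, so \eqref{Sbound} gives $S(x)\to0$ as $x\to\infty$. Since $b_n^2\sim2\log n$, for all $x\in\R$ and $\varepsilon>0$ we have
\begin{equation}\label{cone}
\sum_{i:\,c_{ni}>1+\varepsilon}\bP(u_n(x)/\sigma_{ni})\le n\bP\big(\sqrt{1+\varepsilon}\,u_n(x)\big)\to0 .
\end{equation}
Applying \eqref{E1} to the other terms shows that $S$ is finite everywhere, as it is finite somewhere. So \eqref{T} holds, and the limits are regular by Lemma \ref{lem2}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.} For $\eta\in\mathcal{L}$, Lemma \ref{lem2} shows that $L=L_\eta$ and that the limit is $F_\eta$. With Lemma \ref{lem3} this proves (i).

For (ii), put $Q_j=w_je^{-cx_j}Y_j$. By \eqref{IE}, the ratio of $F_\eta$ to the product of its margins for the maxima and for the minima is
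\[
\exp\int\E\min\Big(\max_{j>0}Q_j,\ \max_{k>0}Q_{-k}\Big)d\eta .
\]
This equals one if and only if $\eta(w_jw_k>0,\ \gamma_{j,-k}<\infty)=0$ for all $1\le j,k\le d$. The condition is symmetric in $j,k$ and automatic for $j=k$. For $j<k$ it says that
\[
L_\eta\Big(\frac{\be_j-\be_k}2,0\Big)=\int\sqrt{w_jw_k}\,e^{-\gamma_{j,-k}/2}d\eta=0,
\]
which is \eqref{indep}.

For (iii), \eqref{cone} shows that $\eta(c>1)=0$ for every $\eta\in\mathcal{L}$ under the classical norming. It remains to construct arrays.

Fix $(c,\bw,\Gamma)\in\Omega$ and put $s=\sqrt c\,b_n$. The classes of $\Gamma$ come in pairs $C,-C$ with $C\ne-C$. For one class $C$ in each pair, choose Euclidean vectors $v_j$, $j\in C$, with $|v_j-v_k|^2=\gamma_{jk}$, and a unit vector $e_C$ orthogonal to them. Use mutually orthogonal subspaces for different pairs. For $j\in C$ let $\zeta_j$ be the unit vector in the direction of $e_C+2v_j/s$, and let $\zeta_{-j}=-\zeta_j$. Within a class,
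\[
1-\zeta_j^\top\zeta_k=\tfrac12|\zeta_j-\zeta_k|^2=(2\gamma_{jk}+o(1))/s^2 .
\]
Between different classes, $\zeta_j^\top\zeta_k$ is zero or tends to $-1$. So the Gaussian vector with correlations $\zeta_j^\top\zeta_k$ and standard deviations $c^{-1/2}\max(1+s^{-2}\log w_j,\,1/2)$ has parameters converging to $(c,\bw,\Gamma)$.

Let $\eta$ have finite support. For each atom, of mass $\alpha$ say, put $\lfloor\alpha/\bP(s)\rfloor$ independent copies of this vector in row $n$. Add one vector whose covariance is one quarter of the identity, so that the row is not empty. Then \eqref{T} holds by \eqref{E1}, and $\eta_n\to\eta$. So the limit is $F_\eta$. Under \eqref{classical}, if all atoms have $c<1$, this uses $o(n)$ vectors. We then fill the row with further copies of the added vector, which are negligible by \eqref{cone}.

Next suppose that $F_{\eta^{(r)}}\to F_\eta$ at all rational points and that each $F_{\eta^{(r)}}$ is the limit for some array. Take the $n$th row from the array with index $r(n)$, where $r(n)\to\infty$ slowly enough. Then $\P(\bZ_n\le\bx)\to F_\eta(\bx)$ at rational points, and by monotonicity and continuity everywhere. For any nonzero $\eta\in\mathcal{M}$, sample $\omega_1,\omega_2,\dots$ independently from $\eta/\eta(\Omega)$. By the strong law of large numbers, the measures
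\begin{equation}\label{sample}
\eta^{(r)}=\frac{\eta(\Omega)}r\sum_{l=1}^r\delta_{\omega_l}
\end{equation}
almost surely provide such an approximation. This proves the first statement of (iii), and the second when $\eta(c\ge1)=0$. If only $\eta(c>1)=0$, replace $c$ by $(1-1/r)c$. This turns $F_\eta(\bx)$ into $F_\eta((1-1/r)\bx)$, which is attained and converges to $F_\eta(\bx)$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor1}.} Here $c_{ni}=1$, $\bw_{ni}=\one$, $p_{ni}=1/n$ and $S(x)=e^{-x}$. So \eqref{T} holds, each $\nu\in\mathcal{L}$ is a probability measure on $\mathcal{K}$, and $L_\nu(\ba,x)=e^{-x}\int e^{-\bt^\top\Gamma\bt}d\nu$. Since $1-\ba^\top\Sigma_{ni}\ba=\sum_{j,k\in I}t_jt_k(1-\rho_{ni}(j,k))$,
\[
\psi_n(\ba)=\int\exp\Big(-\frac{2\log n}{b_n^2}\,\bt^\top\Gamma\bt\Big)d\eta_n=\int e^{-\bt^\top\Gamma\bt}d\eta_n+o(1).
\]
The last integrand is bounded and continuous on $\mathcal{K}_0$. Passing to subsequences and using Lemma \ref{lem2}, we get $T_n(\ba,x)-e^{-x}\psi_n(\ba)\to0$. The criteria in (i) and (ii) now follow from Theorems \ref{th1} and \ref{th2} and Lemma \ref{lem3}. To attain $F_\nu$ with unit variances, use \eqref{sample} and split the row into $r$ nearly equal blocks, one for each $\omega_l$, in the construction above.

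For (iii), if the nonzero entries of $\ba$ have one sign, then $\psi_n(\ba)=\int_{\mathcal{D}}e^{-\ba^\top\Gamma\ba}d\nu_n$ converges to the same integral with respect to $\nu$. If $a_j>0>a_k$, then tightness of $\nu_n$ gives
\[
\psi_n(\ba)\le\int\exp\big(-2|a_ja_k|(2\log n-\gamma_{jk})\big)d\nu_n\to0,
\]
because the integrand is at most one on the support of $\nu_n$. By (i) the limit is $F_\nu$, which is the stated product. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor2}.} We have $\psi_n(-\ba)=\psi_n(\ba)$, $\psi_n(\be_j)=1$, and
\[
\psi_n\big(t,\pm(1-t)\big)=\int e^{-2t(1-t)\gamma}\,\nu_n^\pm(d\gamma),\qquad0<t<1 .
\]
A probability measure on the compact space $[0,\infty]$ is determined by its Laplace transform on $(0,1/2]$. So the criterion follows from Corollary \ref{cor1}(i), and the statement on independence from Corollary \ref{cor1}(ii).

For $\eta\in\mathcal{L}$, the entries $\gamma_{12}$ and $\gamma_{1,-2}$ have the laws $\nu^+$ and $\nu^-$. Only the four singletons and the four pairs other than $\{j,-j\}$ contribute to \eqref{IE}. We have $R_{\eta,\{j\}}=e^{-x_j}$ and $R_{\eta,\{j,k\}}=e^{-x_j}+e^{-x_k}+\log H_{\nu^\pm}(x_j,x_k)$, where the sign is that of $jk$. This gives \eqref{biv}. \qed

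\medskip
\noindent{\bf Proof of Theorem \ref{th3}.} Put $\mathbf{s}(\bt)=(\bt^\top\Gamma_l\bt)_{1\le l\le q}$ for $\bt$ in the hyperplane $\one^\top\bt=1$ of $\R^d$. By Lemma \ref{lem3} with $J=\{1,\dots,d\}$, after cancelling the factor $e^{-\bt^\top\Gamma_0\bt}$, we have $H_{\nu'}=H_{\nu''}$ if and only if
\begin{equation}\label{lap}
\int e^{-\mathbf{s}(\bt)^\top\theta}(\nu'-\nu'')(d\theta)=0\quad\text{for every probability vector }\bt .
\end{equation}
The differential of $\mathbf{s}$ on the hyperplane has rank $q$ at $\bt$ exactly when $\one,\Gamma_1\bt,\dots,\Gamma_q\bt$ are linearly independent.

Assume (iii). The set of $\bt\in\R^d$ with this independence property is the complement of a proper algebraic set and is invariant under scaling. So it contains a probability vector with positive entries. The image of the simplex under $\mathbf{s}$ therefore contains an open subset of $\R^q$. Uniqueness of Laplace transforms and \eqref{lap} give (i).

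Assume (i), and let the maxima converge. By Corollary \ref{cor1}(iii), their limit equals $H_\nu$ for every subsequential limit $\nu$ of $\nu_n$. There is thus only one such $\nu$, and compactness of $\Theta$ gives (ii).

Finally, assume that (iii) fails. By the Jacobian criterion, $q$ real polynomials are algebraically independent if and only if their Jacobian matrix has rank $q$ at some point; see Ehrenborg and Rota (1993). Hence there is a nonzero real polynomial $Q$ with $Q(\mathbf{s}(\bt))=0$ on the hyperplane. In the unrestricted model, where the coordinates of $\mathbf{s}$ are $s_{jk}=2t_jt_k$, $j<k$, one may take
\[
Q=\begin{cases}(s_{12}s_{13}+s_{12}s_{23}+s_{13}s_{23})^2-2s_{12}s_{13}s_{23},&d=3,\\ s_{12}s_{34}-s_{13}s_{24},&d\ge4.\end{cases}
\]
We now use the principle that a differential equation in the parameters of a kernel prevents identification of its mixtures; see Le et al. (2026) for a general treatment. Let $\phi\ge0$ be a nonzero smooth function with compact support in the given ball, and put $\chi=Q(\partial/\partial\theta)\phi$. Integration by parts gives
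\[
\int e^{-\mathbf{s}^\top\theta}\chi(\theta)\,d\theta=Q(\mathbf{s})\int e^{-\mathbf{s}^\top\theta}\phi(\theta)\,d\theta,\qquad\mathbf{s}\in\R^q .
\]
So $\chi\not\equiv0$, and the left side vanishes at every $\mathbf{s}(\bt)$. As $\mathbf{s}(\be_1)=\mathbf{0}$, we have $\int\chi=0$. After division by their common integral, the positive and negative parts of $\chi$ are continuous densities of mutually singular probability measures $\nu',\nu''$ satisfying \eqref{lap}. Thus $H_{\nu'}=H_{\nu''}$.

Choose the $\theta_{ni}$ so that $\nu_n\to\nu'$ along even $n$ and $\nu_n\to\nu''$ along odd $n$. By Corollary \ref{cor1}(iii), applied along each subsequence, $\bZ_n$ converges although $\nu_n$ does not. So (ii) fails. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th4}.} Sufficiency is Corollary \ref{cor1}(iii). Suppose that the maxima converge to $H_\nu$, and let $\eta\in\mathcal{L}$. By Lemmas \ref{lem2} and \ref{lem3},
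\begin{equation}\label{same}
\int e^{-\bt^\top\Gamma\bt}d\eta=\int e^{-\bt^\top\Gamma\bt}d\nu
\end{equation}
for all probability vectors $\bt$ on $\{1,\dots,d\}$. Taking $\bt$ with two nonzero entries shows that each $\gamma_{jk}$, $1\le j<k\le d$, has the same law under $\eta$ and $\nu$. In particular these entries are finite, so $\eta$ is carried by $\mathcal{D}$.

Let $V_{jk}=\exp(-2\gamma_{jk}/d^2)\in(0,1]$. Under $\nu$ the events $\{V_{jk}>v_{jk}\}$ are nested, because $m$ is monotone. Hence $\nu$ attains the Fr\'echet-Hoeffding upper bound:
\[
\eta(V_{jk}>v_{jk}\text{ for all }j<k)\le\min_{j<k}\nu(V_{jk}>v_{jk})=\nu(V_{jk}>v_{jk}\text{ for all }j<k).
\]
The integrals of the outer terms over $(v_{jk})\in[0,1)^{d(d-1)/2}$ are the two sides of \eqref{same} with $\bt=\one/d$. So the outer terms agree almost everywhere, and by right continuity everywhere. Thus $\eta=\nu$, and $\eta_n\to\nu$. Since $b_n^2\sim2\log n$, it follows that $\nu_n\to\nu$. \qed

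\begin{thebibliography}{99}

\bibitem{BDM}
Basrak, B., Davis, R. A. and Mikosch, T. (2002). A characterization of multivariate regular variation. {\it The Annals of Applied Probability}, {\bf 12}, 908--920.

\bibitem{BL}
Boman, J. and Lindskog, F. (2009). Support theorems for the Radon transform and Cram\'er-Wold theorems. {\it Journal of Theoretical Probability}, {\bf 22}, 683--710.

\bibitem{D}
Davis, R. A. (1979). Maxima and minima of stationary sequences. {\it The Annals of Probability}, {\bf 7}, 453--460.

\bibitem{ER}
Ehrenborg, R. and Rota, G.-C. (1993). Apolarity and canonical forms for homogeneous polynomials. {\it European Journal of Combinatorics}, {\bf 14}, 157--181.

\bibitem{EKS}
Engelke, S., Kabluchko, Z. and Schlather, M. (2015). Maxima of independent, non-identically distributed Gaussian vectors. {\it Bernoulli}, {\bf 21}, 38--61.

\bibitem{HW}
Hashorva, E. and Weng, Z. (2013). Limit laws for extremes of dependent stationary Gaussian arrays. {\it Statistics and Probability Letters}, {\bf 83}, 320--330.

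\bibitem{HR}
H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. {\it Statistics and Probability Letters}, {\bf 7}, 283--286.

\bibitem{K}
Kabluchko, Z. (2011). Extremes of independent Gaussian processes. {\it Extremes}, {\bf 14}, 285--310.

\bibitem{KSH}
Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. {\it The Annals of Probability}, {\bf 37}, 2042--2065.

\bibitem{LBRH}
Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

\bibitem{LP15}
Liao, X. and Peng, Z. (2015). Asymptotics for the maxima and minima of H\"usler-Reiss bivariate Gaussian arrays. {\it Extremes}, {\bf 18}, 1--14.

\bibitem{LP16}
Liao, X. and Peng, Z. (2016). Asymptotics and statistical inferences on independent and non-identically distributed bivariate Gaussian triangular arrays. arXiv:1505.03431.

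\bibitem{LuP}
Lu, Y. and Peng, Z. (2016). Maxima and minima of independent and non-identically distributed bivariate Gaussian triangular arrays. arXiv:1604.05977.

\bibitem{WLP}
Wang, R., Liao, X. and Peng, Z. (2017). Second-order expansions for maxima of dynamic bivariate normal copulas. arXiv:1702.01234.

\bibitem{WL}
Weng, Z. and Liao, X. (2017). Second order expansions of distributions of maxima of bivariate Gaussian triangular arrays under power normalization. arXiv:1701.00932.

\end{thebibliography}
\end{document}
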